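\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The cost of omitting weak effect modifiers\\ from partially adaptive treatment strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A partially adaptive treatment strategy (PATS) bases each decision on only part of a patient's history. Talbot, Moodie and Diorio defined the optimal PATS by a backward recursion in which the remaining variables are averaged out. We ask whether this recursive PATS is nearly as good as the optimal fully adaptive strategy when the omitted variables change each fully adaptive blip by at most $\delta$. For binary treatments at $K$ time-points, some PATS always loses at most $K\delta/4$ in mean outcome. We show that the worst-case loss of the recursive PATS grows exponentially with $K$, even if the distribution of the data is known, and we determine the exponential rate exactly. When treatment probabilities lie in $[\eps,1-\eps]$, the growth factor per time-point is a constant $\kappa(\eps)$ given by a variational formula. It lies between $1.4$ and $\sqrt2$ in a trial with 1:1 randomization, and $2-\kappa(\eps)$ is of order $\eps^2$. The factor is unchanged if only the last blip has an omitted modifier. If every decision retains all earlier tailoring variables and treatments, the loss is at most $K\delta/4$ provided that treatment assignment does not depend on the omitted variables, but arbitrarily mild dependence permits exponential growth again. Averaging the ordinary blips, without feeding the result back into the recursion, always loses at most $K\delta$.
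\end{abstract}

\section{Introduction}
\label{s:intro}

An adaptive treatment strategy (ATS) chooses each of a sequence of treatments in light of the patient's history. The optimal ATS is determined by its blips, which are the effects of the current treatment when later treatments are chosen optimally (Murphy, 2003; Robins, 2004). Blips can be estimated in a double robust way by G-estimation or by dynamic weighted ordinary least squares (dWOLS; Wallace and Moodie, 2015).

A rule that uses every effect modifier may be too costly or too complicated for the clinic. Talbot, Moodie and Diorio (2021) therefore studied partially adaptive treatment strategies (PATSs), which use a chosen set of tailoring variables. They define the optimal PATS from the last time-point to the first. At each time-point, the effect of treatment is computed under the partially adaptive rules already chosen, and is then averaged over the omitted variables. We call the result the \emph{recursive PATS}.

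The natural variables to omit are those that modify the treatment effect only slightly. With one time-point, omitting them costs little. Is the same true of the recursive PATS when there are several time-points?

It is known that backward induction over restricted rules can miss the best restricted strategy (Lauritzen and Nilsson, 2001; Sakaguchi, 2021, 2024). The same recursion underlies backward outcome weighted learning (Zhao et al, 2015) and policy search by dynamic programming (Bagnell et al, 2003). Sakaguchi bounds its regret when the restricted class is correctly specified. Krishnamurthy, Li and Sekhari (2025), whose work is the closest to ours, show that it can amplify \emph{estimation} errors exponentially even when the class contains an optimal policy. For \emph{approximation} errors, results on state aggregation suggest a more reassuring answer. Aggregated value iteration has a loss that is polynomial in the horizon (Tsitsiklis and Van Roy, 1996). So do policy gradient methods, if the action values of every aggregated policy are nearly constant within strata (Russo, 2020). To our knowledge, the loss of the recursive PATS under weak omitted effect modification has not been determined.

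In this paper, we show that this loss is exponential in the worst case and we find the exact base of the exponential, for binary treatments and every lower bound on the treatment probabilities. No sampling error is involved. Section~\ref{s:notation} gives the notation. Section~\ref{s:loss} states the results, including the case of nested tailoring sets and a simple alternative whose loss is linear. Section~\ref{s:scenarios} works out two trials by hand. In the first, adding a tailoring variable makes the recursive PATS exponentially worse. The second concerns the pseudo-outcome used in the estimators of Talbot et al (2021). Section~\ref{s:discussion} discusses the scope of the results. The longer proofs are in the appendices.

\section{Notation and review of partially adaptive treatment strategies}
\label{s:notation}

\subsection{Notation}

At time $j=1,\dots,K$, covariates $X_j$ are recorded and a treatment $A_j\in\{0,1\}$ is given. The history is $H_j=(\bar X_j,\bar A_{j-1})$, where an overbar collects values up to the indicated time. The outcome $Y$ is bounded, and larger values are preferred. A strategy $d$ is a sequence of rules $d_j(H_j)$, and $Y^d$ is its counterfactual outcome. We write $x_+=\max(x,0)$ and $I(\cdot)$ for an indicator. Relations between random variables hold almost surely. We assume throughout:
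\begin{itemize}
\item[(A.1)] \textit{Consistency}: the observed variables are the counterfactual ones under the observed treatments.
\item[(A.2)] \textit{Sequential exchangeability}: given $H_j$, the treatment $A_j$ is independent of the counterfactual outcome and later counterfactual covariates.
\item[(A.3)] \textit{Positivity}: $0<P(A_j=1\mid H_j)<1$.
\end{itemize}

Let $d^{opt}$ be the optimal ATS. Its blip $\gamma_j(h_j)$ is the effect of $A_j=1$ against $A_j=0$ at history $h_j$ when $d^{opt}$ is followed afterwards. The regret of treatment $a$ is $\mu_j(h_j,a)=\gamma_j(h_j)_+-a\gamma_j(h_j)\ge0$. The \emph{loss} of a strategy is
\[
L(d)=\E[Y^{d^{opt}}]-\E[Y^d].
\]
Define the remaining losses after and before decision $j$ by $\ell^d_{K+1}=0$ and
\begin{equation}
\lambda^d_j(h_j,a)=\E[\ell^d_{j+1}\mid H_j=h_j,A_j=a],\qquad
\ell^d_j(h_j)=\mu_j(h_j,d_j)+\lambda^d_j(h_j,d_j).
\label{eq:loss}
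\end{equation}
Subtracting the backward recursions for the mean outcomes under $d^{opt}$ and $d$ shows that $\lambda_j^d(h_j,a)$ is the mean outcome lost by continuing with $d$ rather than $d^{opt}$ after $(h_j,a)$. In particular, $L(d)=\E[\ell^d_1]$ is the expected sum of the regrets incurred under $d$ (Murphy, 2003; Kakade and Langford, 2002).

A \emph{model} is a distribution satisfying (A.1)--(A.3), together with a choice of tailoring variables. In our examples, we specify the covariate transitions, the treatment probabilities and arbitrary functions $\gamma_j$, and put
\begin{equation}
Y=-\sum_{j=1}^K\mu_j(H_j,A_j).
\label{eq:Y}
\end{equation}
These functions are then the ATS blips, because $\min_a\mu_j(h_j,a)=0$ and $\mu_j(h_j,0)-\mu_j(h_j,1)=\gamma_j(h_j)$.

\subsection{The recursive PATS}

Let $H_j^*\subseteq H_j$ be the tailoring variables at time $j$. A \emph{stratum} is a value of $H_j^*$, and a PATS is a strategy whose rules depend only on the strata. The recursive PATS $d^*$ is defined for $j=K,\dots,1$ by
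\begin{equation}
\gamma_j^\dagger(H_j)=\gamma_j(H_j)+\lambda_j(H_j,0)-\lambda_j(H_j,1),\quad
\gamma_j^*=\E[\gamma_j^\dagger\mid H_j^*],\quad
d_j^*=I(\gamma_j^*>0).
\label{eq:pats}
\end{equation}
Here and below, $\lambda_j$ and $\ell_j$ without a superscript refer to $d^*$. The function $\lambda_j$ involves only the rules after time $j$, and $\gamma_j^\dagger$ is the effect of treatment when those rules are followed. Thus $\gamma_j^*$ is the PATS blip of Talbot et al (2021), with the average taken under the observed distribution as in their estimators. Equivalently,
\begin{equation}
d_j^*\ \text{minimizes}\ \E[\mu_j(H_j,a)+\lambda_j(H_j,a)\mid H_j^*]\ \text{over}\ a\in\{0,1\}.
\label{eq:min}
\end{equation}
None of our results depends on how ties are broken. We measure the omitted effect modification as follows.
\begin{itemize}
\item[(A.4)] \textit{Weak omitted modification}: within each stratum at time $j$, the ATS blip $\gamma_j(H_j)$ lies in an interval of length $\delta_j$.
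\end{itemize}
For example, if $\gamma_j=\psi_0+\psi_1V+\psi_2U$, where $V$ is used for tailoring and $U$ is binary, then $\delta_j=|\psi_2|$.

\section{Loss of partially adaptive treatment strategies}
\label{s:loss}

\subsection{Two strategies with linear loss}

We first record what can be achieved with the same tailoring variables. Both arguments are standard in imitation learning (Ross and Bagnell, 2010).

\begin{proposition}
\label{p:linear}
Assume (A.1)--(A.4).
\begin{itemize}
\item[(a)] Some PATS has loss at most $\frac14\sum_j\delta_j$.
\item[(b)] The \emph{averaged PATS}, with rules $I(\E[\gamma_j\mid H_j^*]>0)$, has loss at most $\sum_j\delta_j$.
\end{itemize}
\end{proposition}

\begin{proof}
If a random variable $Z$ lies in $[-u,v]$ with $u,v>0$, then $\E[Z_+]/v+\E[(-Z)_+]/u\le1$. The smaller of the two expectations is therefore at most $uv/(u+v)\le(u+v)/4$. It is zero if $Z$ has constant sign. Hence
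\begin{equation}
\min_a\E[\mu_j(H_j,a)\mid H_j^*]\le\delta_j/4,
\label{eq:quarter}
\end{equation}
whatever the distribution within strata. For (a), choose the rules in the order $j=1,\dots,K$, applying (\ref{eq:quarter}) to the distribution produced by the rules already chosen. For (b), a rule $I(g>0)$ has regret at most $|\gamma_j-g|$, and $|\gamma_j-\E[\gamma_j\mid H_j^*]|\le\delta_j$.
\end{proof}

\subsection{The exact growth rate}

Fix a stratum at time $j$, and let $F=\lambda_j(H_j,d_j^*)$ and $G=\lambda_j(H_j,1-d_j^*)$ be the remaining losses after the chosen and the rejected treatment. By (\ref{eq:min}), the recursion accepts an immediate regret of up to $\E G-\E F$ to avoid its own later losses. Everyone in the stratum incurs this regret, including patients for whom $F$ is already large. Their loss can thus become $F+(\E G-\E F)_+$, and an earlier rule may accept a still larger regret to avoid their situation.

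For $0<\eps\le1/2$ and real $p\ge1$, define
\begin{equation}
\kappa_p(\eps)=\sup_{F,G}\left(\frac{\E\big[\{F+(\E G-\E F)_+\}^p\big]}
{\E\big[\eps\max(F,G)^p+(1-\eps)\min(F,G)^p\big]}\right)^{1/p},
\qquad
\kappa(\eps)=\inf_{p\ge1}\kappa_p(\eps).
\label{eq:kappa}
\end{equation}
The supremum is over pairs of bounded nonnegative random variables that are not both almost surely zero. By uniform approximation, finitely valued pairs give the same supremum. We say that a model is \emph{$\eps$-positive} if $\eps\le P(A_j=1\mid H_j)\le1-\eps$ for every $j$. The case $\eps=1/2$ is a trial with 1:1 randomization at every time-point.

\begin{theorem}
\label{t:main}
Let $0<\eps\le1/2$.
\begin{itemize}
\item[(a)] Every $\eps$-positive model satisfying (A.4) has
\[
L(d^*)\le\sum_{j=1}^K\kappa(\eps)^{j-1}\delta_j .
\]
\item[(b)] For every $1<\rho<\kappa(\eps)$, there are constants $c>0$ and $N$ with the following property. For all $K$ and $\delta>0$, some $\eps$-positive model satisfies (A.4) with $\delta_1=\dots=\delta_{K-1}=0$ and $\delta_K=\delta$, and has
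\[
L(d^*)\ge c\,\rho^K\delta .
\]
Its covariates form a time-inhomogeneous controlled Markov chain with at most $N$ states.
\end{itemize}
\end{theorem}

\begin{theorem}
\label{t:values}
The function $\kappa$ is nonincreasing on $(0,1/2]$, and
\[
1.4\le\kappa(1/2)<\sqrt2,\qquad
2e^{-6\eps^2}\le\kappa(\eps)\le2e^{-\eps^2/140}.
\]
\end{theorem}

Consequently, if $W_K(\eps)$ is the supremum of $L(d^*)$ over $\eps$-positive models with every $\delta_j=1$, then
\[
\lim_{K\to\infty}W_K(\eps)^{1/K}=\kappa(\eps).
\]
In the models of Theorem~\ref{t:main}(b), Proposition~\ref{p:linear} provides a PATS with loss at most $\delta/4$ for every $K$. The exponential loss is therefore caused by the recursion, not by the choice of tailoring variables.

\begin{proof}[Proof of Theorem~\ref{t:main}(a)]
Take $F$ and $G$ as at the start of this subsection, and let $\tau=(1-2d_j^*)\gamma_j$, so that $\mu_j(H_j,d_j^*)=\tau_+$. By (\ref{eq:pats}), $\E[\tau\mid H_j^*]\le\E[G-F\mid H_j^*]$. By (A.4), $\tau\le\E[\tau\mid H_j^*]+\delta_j$. Therefore
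\begin{equation}
0\le\ell_j\le T+\delta_j,\qquad T=F+(\E[G-F\mid H_j^*])_+ .
\label{eq:step}
\end{equation}
Apply (\ref{eq:kappa}) within each stratum, then $\eps$-positivity, and then Jensen's inequality:
\[
\kappa_p(\eps)^{-p}\,\E[T^p]\le\E[\eps\max(F,G)^p+(1-\eps)\min(F,G)^p]
\le\E[\lambda_j(H_j,A_j)^p]\le\E[\ell_{j+1}^p].
\]
Thus $\|\ell_j\|_p\le\kappa_p(\eps)\|\ell_{j+1}\|_p+\delta_j$, with norms taken under the observed distribution. Iterate, use $L(d^*)\le\|\ell_1\|_p$, and take the infimum over $p$.
\end{proof}

Part (b) says that these moment inequalities are the only obstacles to exponential growth. The difficulty is that a pair $(F,G)$ that is nearly extremal in (\ref{eq:kappa}) does not reproduce itself from one time-point to the next. In Appendix~A, we combine finitely many such pairs, at different scales and for different values of $p$, into a population that does. Theorem~\ref{t:values} is proved in Appendix~B.

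\subsection{Nested tailoring sets}

Call the tailoring sets \emph{nested} if $(H_j^*,A_j)\subseteq H_{j+1}^*$ for all $j<K$. This is the setting in which dynamic programming, under the appropriate counterfactual distributions, finds the best PATS (van der Laan and Luedtke, 2015). Under (A.3) alone, nesting does not protect the recursion (\ref{eq:pats}).

\begin{theorem}
\label{t:two}
Let $K\ge2$. Every model satisfying (A.4) has
\[
L(d^*)\le\frac{\delta_1}{4}+\sum_{j=2}^K2^{j-2}\delta_j .
\]
For any $\delta_1,\dots,\delta_K\ge0$, the supremum of $L(d^*)$ over nested models satisfying (A.4) is at least $\sum_{j=2}^K2^{j-2}\delta_j$. In particular, the bound is sharp when $\delta_1=0$.
\end{theorem}

For nested sets, what matters is how strongly the observed treatments depend on the omitted variables. This is measured by the weights $\varpi_j=P(A_j\mid H_j^*)/P(A_j\mid H_j)$, which also appear in the inverse probability weighted estimators of Talbot et al (2021).

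\begin{theorem}
\label{t:nested}
Consider nested models that satisfy (A.4) and have $\varpi_j\le\Gamma$ for all $j$.
\begin{itemize}
\item[(a)] Every such model has $L(d^*)\le\frac14\sum_{j=1}^K\Gamma^{j-1}\delta_j$.
\item[(b)] Let $\Gamma>1$ and $1<\rho<r(\Gamma)=\big(1+\sqrt{5-4/\Gamma}\,\big)/2$. There is $c>0$ such that, for all $K$ and $\delta>0$, some such model has $\delta_1=\dots=\delta_{K-1}=0$, $\delta_K=\delta$ and $L(d^*)\ge c\rho^K\delta$.
\end{itemize}
\end{theorem}

With a common $\delta_j=\delta$, the worst-case loss is thus at most linear in $K$ when $\Gamma=1$, and exponential for every $\Gamma>1$. Since $r(\Gamma)=\Gamma-O\{(\Gamma-1)^2\}$, the upper and lower growth factors agree to first order as $\Gamma\downarrow1$. Both theorems are proved in Appendix~C.

\subsection{Consequences for estimation}
\label{s:estimation}

The averaged PATS, an analogue of the QMDP rule of Littman, Cassandra and Kaelbling (1995), is easy to estimate. One runs ordinary dWOLS through all time-points and only then averages each fitted blip $\hat\gamma_j$ within strata. Let $\hat g_j(h_j^*)$ be any weighted average of $\hat\gamma_j$ over the stratum $h_j^*$. Then $|\gamma_j-\hat g_j|\le\delta_j+\|\hat\gamma_j-\gamma_j\|_\infty$, so the rules $I(\hat g_j>0)$ have loss at most
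\[
\sum_{j=1}^K\big(\delta_j+\|\hat\gamma_j-\gamma_j\|_\infty\big).
\]
For correctly specified linear blips with bounded regressors, this is $\sum_j\delta_j+o_P(1)$ whenever dWOLS is consistent. The guarantee therefore inherits the double robustness of dWOLS and needs no model for $\gamma_j^\dagger$.

For nested sets there is a second remedy. Weighting the average in (\ref{eq:pats}) by $\prod_{i<j}\varpi_i$ gives the recursion for a study that assigns treatments according to $P(A_i\mid H_i^*)$. That study has the same ATS blips and the same loss function, and Theorem~\ref{t:nested}(a) applies to it with $\Gamma=1$.

\section{Two trials worked out exactly}
\label{s:scenarios}

\subsection{Scenarios}

In both scenarios, the treatments are independent fair coins and $Y$ is given by (\ref{eq:Y}). An independent marker $U\sim Bernoulli(0.4)$ is measured at time $K$ and is not used for tailoring. Assumption (A.4) holds with $\delta_K=\delta$ and all other $\delta_j=0$.

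\textit{Scenario 1.} There are $n\ge2$ two-dose courses and a final decision, so $K=2n+1$. The only tailoring variable is a binary disease status $V_j$, which is cleared by a complete course:
\[
V_1=1,\qquad V_{2i}=V_{2i-1},\qquad V_{2i+1}=V_{2i}(1-A_{2i-1}A_{2i}).
\]
With $z_i=0.2\,\delta\,(1.45)^{n-i}$, the blips are
\[
\gamma_{2i-1}=-2z_i,\qquad\gamma_{2i}=-0.45z_i\quad(i=1,\dots,n),\qquad\gamma_K=\delta(V_KU-1/2).
\]

\textit{Scenario 2.} Here $K\ge4$, and the whole history except $U$ is used for tailoring. Let $V_1=1$, $V_{j+1}=(2A_j-1)V_j$ and $\sigma_j=0.1\,\delta\,2^{K-1-j}$. The blips are
\[
\gamma_1=\sigma_1,\qquad\gamma_j=3\sigma_j\quad(1<j<K),\qquad\gamma_K=\delta\{I(V_K=1)U-1/2\}.
\]

\subsection{Results}

In Scenario 1, the recursive PATS treats nobody at time $K$. It never treats a patient with $V_j=0$, and such a patient has no remaining loss. A patient who is still diseased after course $n$ has expected remaining loss $0.2\delta=z_n$. Suppose that the corresponding loss after course $i$ is $z_i$. Among diseased patients,
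\[
\gamma_{2i}^\dagger=z_i(A_{2i-1}-0.45),\qquad\gamma^*_{2i}=0.05z_i>0,\qquad\ell_{2i}=z_i(1.45-A_{2i-1}).
\]
It follows that $\gamma^*_{2i-1}=-2z_i+z_i<0$ and $\ell_{2i-1}=1.45z_i=z_{i-1}$. By induction,
\[
L(d^*)=0.2\,\delta\,(1.45)^n .
\]
Each second dose is recommended because half of the trial's participants received the first dose, which the strategy itself never gives. The averaged PATS treats nobody and loses $0.2\delta$. With ten courses, the recursive PATS loses about 41 times as much. Its loss also exceeds one sixth of the range of $Y$, which is at most $2.45\sum_{i=1}^nz_i+\delta/2$. The compounding resembles that in models of procrastination (Kleinberg and Oren, 2014), although all decisions here share one objective.

Now drop $V_j$, so that there is no tailoring at all. Again $d_K^*=0$. If no later treatment is given, then $\gamma^*_{2i-1}=-2z_i<0$ and
\[
\gamma_{2i}^*=0.1\,\delta\,(3/4)^{i-1}-0.09\,\delta\,(1.45)^{n-i}<0,
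\]
because $n\ge2$. The recursion thus treats nobody. \emph{Adding the tailoring variable multiplies the loss by $1.45^n$.}

Scenario 2 concerns estimators rather than the estimand. A pseudo-outcome that identifies $\gamma_j^\dagger$ is $Y+\sum_{k>j}(d_k^*-A_k)\gamma_k^\dagger(H_k)$ (Robins, 2004). The November 2021 version of Talbot et al uses a different one. With the true distribution and saturated models, their algorithm computes
\[
\tilde Y_j=Y+\sum_{k>j}\{(g_k)_+-A_k\gamma_k\},\qquad
g_j=\E\big[\E(\tilde Y_j\mid H_j,A_j=1)-\E(\tilde Y_j\mid H_j,A_j=0)\mid H_j^*\big],
\]
and treats when $g_j>0$. We show that this differs from (\ref{eq:pats}) and does not escape exponential loss.

By (\ref{eq:Y}), $\tilde Y_j=-\sum_{k\le j}\mu_k+Z_j$, where $Z_j=\sum_{k>j}\{(g_k)_+-(\gamma_k)_+\}$. We claim that
\[
\E[Z_j\mid H_j,A_j]=-0.1\delta-\sigma_jV_{j+1}\qquad(j<K).
\]
This holds for $j=K-1$ because $g_K<0$. If it holds at $j$, then $g_j=\gamma_j-2\sigma_jV_j$. For $j>1$, both $g_j$ and $\gamma_j$ are positive, so $Z_{j-1}=Z_j-2\sigma_jV_j$. Since $\E[V_{j+1}\mid H_j]=0$, the claim follows at $j-1$. Finally, $g_1=-\sigma_1<0<\gamma_1$. The first treatment is withheld, and the loss is at least $\sigma_1=0.1\cdot2^{K-2}\delta$. In the same trial, Theorem~\ref{t:nested}(a) gives $L(d^*)\le\delta/4$.

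\section{Discussion}
\label{s:discussion}

Weak omitted effect modification guarantees that a good PATS exists. It does not guarantee that backward recursion finds one. The recursion takes account of the fact that later decisions will be partially adaptive, but it evaluates each decision in a population created by the observed treatments. In the worst case, this mismatch multiplies the loss by $\kappa(\eps)$ per time-point. Randomizing 1:1 only lowers the factor from 2 to about 1.4. Randomization combined with nested tailoring sets removes the amplification, and neither does so alone.

These are worst-case statements. The lower bounds use early blips that are large compared with $\delta$, as they must, since the loss is a sum of regrets. With two time-points, Theorem~\ref{t:two} limits the loss to $\delta_1/4+\delta_2$. The single time-point methods and the breast cancer analysis of Talbot et al (2021) are unaffected. The averaged PATS is not better than the recursive PATS in every model, so with many time-points it seems prudent to estimate both and compare their values.

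We have not found a closed form for $\kappa(\eps)$, determined the subexponential factor in $W_K(\eps)$, or closed the gap in Theorem~\ref{t:nested} for fixed $\Gamma>1$. Treatments with more than two levels are not covered.

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Aubrun G, Nechita I (2009). Stochastic domination for iterated convolutions and catalytic majorization. \textit{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques} 45.
\item Bagnell JA, Kakade S, Ng AY, Schneider J (2003). Policy search by dynamic programming. \textit{Advances in Neural Information Processing Systems} 16.
\item Einsiedler M, Mouat R, Tuncel S (2003). When does a submodule of $(\mathbb{R}[x_1,\dots,x_k])^n$ contain a positive element? \textit{Monatshefte f\"ur Mathematik} 140.
\item Kakade S, Langford J (2002). Approximately optimal approximate reinforcement learning. \textit{ICML}.
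\item Kleinberg J, Oren S (2014). Time-inconsistent planning: a computational problem in behavioral economics. \textit{ACM Conference on Economics and Computation}.
\item Krishnamurthy A, Li G, Sekhari A (2025). The role of environment access in agnostic reinforcement learning. arXiv:2504.05405.
\item Lauritzen SL, Nilsson D (2001). Representing and solving decision problems with limited information. \textit{Management Science} 47.
\item Littman ML, Cassandra AR, Kaelbling LP (1995). Learning policies for partially observable environments: scaling up. \textit{ICML}.
\item Murphy SA (2003). Optimal dynamic treatment regimes. \textit{Journal of the Royal Statistical Society B} 65.
\item P\'olya G (1928). \"Uber positive Darstellung von Polynomen. \textit{Vierteljahrsschrift der Naturforschenden Gesellschaft in Z\"urich} 73.
\item Robins JM (2004). Optimal structural nested models for optimal sequential decisions. \textit{Proceedings of the Second Seattle Symposium in Biostatistics}.
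\item Ross S, Bagnell JA (2010). Efficient reductions for imitation learning. \textit{AISTATS}.
\item Russo D (2020). Approximation benefits of policy gradient methods with aggregated states. arXiv:2007.11684.
\item Sakaguchi S (2021). Estimation of optimal dynamic treatment assignment rules under policy constraints. arXiv:2106.05031.
\item Sakaguchi S (2024). Policy learning for optimal dynamic treatment regimes with observational data. arXiv:2404.00221.
\item Talbot D, Moodie EEM, Diorio C (2021). Double robust estimation of partially adaptive treatment strategies. arXiv preprint, November 2021.
\item Tsitsiklis JN, Van Roy B (1996). Feature-based methods for large scale dynamic programming. \textit{Machine Learning} 22.
\item van der Laan MJ, Luedtke AR (2015). Targeted learning of the mean outcome under an optimal dynamic treatment rule. \textit{Journal of Causal Inference} 3.
\item von Neumann J (1945). A model of general economic equilibrium. \textit{Review of Economic Studies} 13.
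\item Wallace MP, Moodie EEM (2015). Doubly-robust dynamic treatment regimen estimation via weighted least squares. \textit{Biometrics} 71.
\item Zhao YQ, Zeng D, Laber EB, Kosorok MR (2015). New statistical learning methods for estimating optimal dynamic treatment regimes. \textit{Journal of the American Statistical Association} 110.
\end{list}}

\clearpage
\begin{center}
{\Large Supplementary material}
\end{center}

\section*{Appendix A - Proof of Theorem~\ref{t:main}(b)}

We look for a population whose losses reproduce themselves at $\rho$ times their size. This is a balanced growth problem in the sense of von Neumann (1945). The passage from moment inequalities to tail inequalities is in the spirit of catalytic stochastic dominance (Aubrun and Nechita, 2009).

We use P\'olya's (1928) theorem in the following form: if a real polynomial $f$ is positive on $[0,\infty)$, then $(1+t)^Mf(t)$ has nonnegative coefficients for all large integers $M$. The next lemma is a one-variable positivity principle of the kind studied by Einsiedler, Mouat and Tuncel (2003).

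\begin{lemma}
\label{l:polya}
Let $D_0,\dots,D_m$ be real Laurent polynomials such that $\max_iD_i(t)>0$ for every $t>0$. There are Laurent polynomials $a_i$ with nonnegative coefficients such that $\sum_ia_iD_i$ is nonzero and has nonnegative coefficients.
\end{lemma}

\begin{proof}
Letting $t\to\infty$ and $t\to0$ shows that some $D_i$ has a positive highest coefficient and some $D_k$ has a positive lowest coefficient. Add $t^MD_i$ and $t^{-M}D_k$ to the list, with $M$ so large that they contain, respectively, the largest and smallest exponent in the list. Then multiply the whole list by one power of $t$, so that the exponents range from $0$ to some $n$. It suffices to prove the lemma for this new list.

The polynomials $E_i(u)=(1-u)^nD_i\{u/(1-u)\}$ satisfy $\max_iE_i(u)>0$ on all of $[0,1]$, including its endpoints. Thus $\sum_i(E_i)_+E_i>0$ on $[0,1]$. Let $B_i$ be the Bernstein polynomial of degree $n'$ of $(E_i)_+$. By uniform convergence, $\sum_iB_iE_i>0$ on $[0,1]$ for large $n'$. The polynomials $\tilde a_i(t)=(1+t)^{n'}B_i\{t/(1+t)\}$ have nonnegative coefficients, and
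\[
\sum_i\tilde a_i(t)D_i(t)=(1+t)^{n+n'}\sum_i(B_iE_i)\{t/(1+t)\}>0\qquad(t\ge0).
\]
P\'olya's theorem completes the proof.
\end{proof}

\subsection*{Step 1: finitely many cells suffice}

A \emph{cell} consists of a finite probability space with atoms of positive mass, random variables $F,G\ge0$ and $\pi\in[\eps,1-\eps]$ on it, and a number $s$ such that either $s=0$ or $0<s<\E G-\E F$. Write $T=F+s$. Each cell will become a stratum.

Fix $\rho<\rho'<\kappa(\eps)$. Theorem~\ref{t:values}, whose proof is independent of this appendix, gives $\rho'<2$. We claim that there is a finite list of cells such that, for every $p\ge0$, one of them satisfies
\begin{equation}
\E[T^p]>(\rho')^p\,\E[\pi F^p+(1-\pi)G^p],
\label{eq:cell}
\end{equation}
with the convention $0^0=0$.
\begin{itemize}
\item For $0\le p\le1$, take $F=1$, $G=0$, $\pi=\eps$ and $s=0$. Then (\ref{eq:cell}) holds because $\eps\rho'<1$.
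\item Choose $q>0$ with $2-2q>\rho'$, and take $F\sim Bernoulli(q)$, $G=1$, $\pi=1/2$ and $s=1-2q$. The left side of (\ref{eq:cell}) is at least $q(2-2q)^p$ and the right side is at most $(\rho')^p$. This cell serves for all $p$ beyond some $p_0$.
\item For $1\le p\le p_0$, use $\kappa_p(\eps)>\rho'$ to choose a finitely valued pair whose ratio in (\ref{eq:kappa}) exceeds $(\rho')^p$. Put $\pi=\eps$ where $F\ge G$ and $\pi=1-\eps$ elsewhere, and take an admissible $s$ close enough to $(\E G-\E F)_+$. Then (\ref{eq:cell}) holds on a neighbourhood of $p$. Finitely many such neighbourhoods cover $[1,p_0]$.
\end{itemize}

\subsection*{Step 2: from moments to tails}

Choose an integer $r\ge1$ such that $b=\rho^{1/r}$ satisfies $\rho b^2\le\rho'$. For cell $i=1,\dots,m$, define the Laurent polynomials
\[
S_i(t)=\E\big[t^{\lfloor\log_bT\rfloor}\big],\qquad
R_i(t)=\E\big[\pi\,t^{\lceil\log_bF\rceil}+(1-\pi)\,t^{\lceil\log_bG\rceil}\big],\qquad
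D_i=S_i-t^rR_i,
\]
where terms involving the logarithm of zero are omitted. At $t=b^p$ with $p\ge0$,
\[
D_i(t)\ge b^{-p}\big\{\E[T^p]-(\rho b^2)^p\,\E[\pi F^p+(1-\pi)G^p]\big\}.
\]
By Step 1, $\max_iD_i(t)>0$ for $t\ge1$. Add $D_0(t)=1-t$, which is positive for $t<1$. Lemma~\ref{l:polya} gives
\begin{equation}
\sum_{i\ge1}a_iS_i-t^r\sum_{i\ge1}a_iR_i=f+(t-1)a_0,
\label{eq:poly}
\end{equation}
where $f\ne0$ and the $a_i$ have nonnegative coefficients. For every integer $n$, the coefficients of the right side with exponent at least $n$ have a nonnegative sum. Indeed, the contribution of $(t-1)a_0$ telescopes to the coefficient of $t^{n-1}$ in $a_0$. Evaluating (\ref{eq:poly}) at $t=1$ also shows that $\sum_{i\ge1}a_iS_i\ne0$.

For each nonzero term $wt^k$ of each $a_i$ with $i\ge1$, take a copy of cell $i$, multiply its $F$, $G$ and $s$ by $b^k$, and give it weight $w$. This is again a cell, with polynomials $t^kS_i$ and $t^kR_i$. Index the copies by $\alpha$ and normalize their weights to sum to one.

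An \emph{active state} is a pair $e=(\alpha,\omega)$, where $\omega$ is an atom of cell $\alpha$. Let $m_e$ be the weight of $\alpha$ times the probability of $\omega$. Then $\sum_em_e=1$ and $\sum_em_eT(e)>0$. Put
\[
y(e,1)=F(e),\quad y(e,0)=G(e),\quad m_{e,1}=m_e\pi(e),\quad m_{e,0}=m_e\{1-\pi(e)\}.
\]
For every $x>0$, we have
\begin{equation}
\sum_{(e,a):\,y(e,a)\ge x}m_{e,a}\ \le\sum_{e:\,T(e)\ge\rho x}m_e .
\label{eq:tails}
\end{equation}
To see this, let $n=\lceil\log_bx\rceil$. The left side is at most the total mass with $\lceil\log_by\rceil\ge n$. By the tail sums of (\ref{eq:poly}), this is at most the total mass with $\lfloor\log_bT\rfloor\ge n+r$. All such states have $T\ge b^{n+r}\ge\rho x$.

\subsection*{Step 3: the transitions}

Go through the pairs $(e,a)$ with $y(e,a)>0$ in decreasing order of $y$. Assign the mass $m_{e,a}$ to states $e'$ with $T(e')\ge\rho y(e,a)$, without exceeding a total of $m_{e'}$ at any $e'$. Inequality (\ref{eq:tails}) ensures that enough capacity always remains. Let $Q(e'\mid e,a)$ be the fraction of $m_{e,a}$ assigned to $e'$. Where this fraction is positive, put
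\[
P(e'\mid e,a)=Q(e'\mid e,a)\,\rho\,y(e,a)/T(e'),
\]
and put $P(e'\mid e,a)=0$ in all other cases. These are subprobabilities, and they satisfy
\begin{equation}
\sum_{e'}P(e'\mid e,a)T(e')=\rho\,y(e,a),\qquad
\sum_{e,a}m_{e,a}P(e'\mid e,a)\le m_{e'} .
\label{eq:flow}
\end{equation}

Add an absorbing state \emph{out} and a state \emph{waiting}. A patient in active state $e$ is treated with probability $\pi(e)$. The patient then moves to $e'$ with probability $P(e'\mid e,A_j)$, and otherwise moves out. In the two additional states, treatment is a fair coin and does not affect the transition.

At time 1, give each active state probability $m_e/(K+2)$ and put the remaining mass in the waiting state. At every transition, move just enough waiting patients to each active state to restore its probability to $m_e/(K+2)$. By (\ref{eq:flow}), the required amounts are nonnegative, and their sum is at most $1/(K+2)$. The construction is therefore feasible, and the waiting state has probability at least $2/(K+2)$ at time $K$.

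The covariate at time $j$ consists of the state and a label $V_j$, and $H_j^*=V_j$. For $j<K$, the label is $\alpha$ in state $(\alpha,\omega)$, and the two inactive states share one further label. At time $K$, all states have the same label.

\subsection*{Step 4: the blips and the loss}

Let $\sigma_j=\rho^{K-j}\delta/\{2\max_eT(e)\}$. At time $K$, let $\gamma_K$ equal $\sigma_KT(e)$ in active state $e$, $-\delta/2$ when waiting, and $0$ when out. These values lie in $[-\delta/2,\delta/2]$. Their mean is negative, since the waiting state has at least twice the mass of the active states. Hence $d_K^*=0$, $\ell_K(e)=\sigma_KT(e)$ and $\ell_K(\text{out})=0$.

For $j<K$, let $\gamma_j=-1$ in the inactive states. In cell $\alpha$, let
\[
\gamma_j=-\sigma_js_\alpha\ \text{ if }s_\alpha>0,\qquad
\gamma_j=\sigma_j(1+\E F_\alpha)\ \text{ if }s_\alpha=0 .
\]
These blips depend only on $V_j$, so $\delta_j=0$. Define $Y$ by (\ref{eq:Y}).

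Suppose that $\ell_{j+1}(e)=\sigma_{j+1}T(e)$ for all active $e$ and that $\ell_{j+1}(\text{out})=0$. In the inactive stratum, $\gamma_j^*=-1$, so no treatment is given and $\ell_j(\text{out})=0$. In active states, (\ref{eq:flow}) gives $\lambda_j(e,a)=\sigma_jy(e,a)$. Given $V_j=\alpha$, the atom $\omega$ has the distribution of cell $\alpha$. Therefore
\[
\gamma_j^*(\alpha)=\gamma_j(\alpha)+\sigma_j(\E G_\alpha-\E F_\alpha)>0 .
\]
Treatment is given, its regret is $\sigma_js_\alpha$, and $\ell_j(e)=\sigma_j\{s_\alpha+F(e)\}=\sigma_jT(e)$. By induction,
\[
L(d^*)\ge\frac{\sum_em_eT(e)}{2\max_eT(e)}\cdot\frac{\rho^{K-1}\delta}{K+2}.
\]
The first factor and the number of states depend only on $\eps$ and $\rho$. Carrying out the construction with a slightly larger $\rho$, still below $\kappa(\eps)$, absorbs the factor $K+2$. \qed

\section*{Appendix B - Proof of Theorem~\ref{t:values}}

The denominator in (\ref{eq:kappa}) is nondecreasing in $\eps$, so $\kappa$ is nonincreasing. Throughout, $T=F+(\E G-\E F)_+$.

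\subsection*{Lower bound for 1:1 randomization}

For $\eps=1/2$, the denominator is $(\E F^p+\E G^p)/2$. We show that $\kappa_p^p\ge1.4^p$ for every $p\ge1$. For $p\le2$, the pair $F=1$, $G=0$ gives $\kappa_p^p\ge2>1.4^p$.

For $2\le p\le3$, let $G=1$ and let $F$ equal $4$ with probability $1/25$ and $0$ otherwise. The ratio is $(2\cdot4.84^p+48\cdot0.84^p)/(25+4^p)$. It is at least $1.4^p$ if
\[
h(p)=2a^p+48\cdot0.6^p-4^p-25\ge0,\qquad a=121/35 .
\]
Direct evaluation gives $h(2)>0.18$ and $h'(2)>-1.36$. Write $h''(p)=48(\log0.6)^2\,0.6^p+\phi(p)$, where $\phi(p)=2(\log a)^2a^p-(\log4)^24^p$. The first term exceeds $2$ on $[2,3]$. The derivative of $\phi$ changes sign only once, from positive to negative, so $\phi\ge\min\{\phi(2),\phi(3)\}>4$ on this interval. Hence, for $0\le u\le1$,
\[
h(2+u)\ge0.18-1.36u+3u^2>0 .
\]

For $p\ge3$, let $G=1$ and let $F$ equal $2$ with probability $1/10$ and $0$ otherwise. The ratio is $(2\cdot2.8^p+18\cdot0.8^p)/(10+2^p)$. It is at least $1.4^p$ if $2^p+18(4/7)^p\ge10$. The left side is convex, exceeds $11$ at $p=3$ and has a positive derivative there.

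\subsection*{Upper bound for 1:1 randomization}

Let $p=2+t$ with $0<t\le1/2$. If $\E G\le\E F$, the ratio in (\ref{eq:kappa}) is at most $2$. Otherwise, scale so that $\E G=1$, and put $m=\E F$, $s=1-m$ and $M=\E F^p$. The denominator is at least $(1+M)/2$, and
\[
\E T^p-M-1=p\int_0^sJ(u)\,du-m^p,\qquad J(u)=\E(F+u)^{1+t}-(m+u)^{1+t}.
\]
By Jensen's inequality, $J\ge0$ and $J'\le0$. To bound $J(0)$, use
\[
F^t\le1+2tF^{1/2},\qquad \E F^{3/2}\le(m\,\E F^2)^{1/2}\le\{m(1+M)\}^{1/2},\qquad m-m^{1+t}\le2tm^{1/2}.
\]
These give $J(0)\le4t\{m(1+M)\}^{1/2}$. Since $Bw-w^6\le B^{6/5}$ for $B,w\ge0$,
\[
\E T^p-M-1\le12t(1+M)^{1/2}m^{1/2}-m^3\le(12t)^{6/5}(1+M).
\]
Thus $\kappa_p^p\le2\{1+(12t)^{6/5}\}$. For small $t$ this is less than $2^{1+t/2}=(\sqrt2)^p$, so $\kappa(1/2)<\sqrt2$.

\subsection*{Lower bound for general $\eps$}

Given $p\ge1$, let $q=1/(2p)$ and $x=q^{-1/p}$. Take $(F,G)=(x,0)$ with probability $q$ and $(F,G)=(0,1)$ otherwise. The denominator is at most $2\eps$. On the first event, $T\ge(1-q)(1+x)\ge2(1-q)\sqrt x$. Because $(1-q)^p\ge1/2$, we get $\E T^p\ge2^{p-1}\sqrt q$, and so $\kappa_p^p\ge2^p(32\eps^2p)^{-1/2}$. Using $\log z\le z/e$,
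\[
\log(\kappa_p/2)\ge-\frac{\log(32\eps^2p)}{2p}\ge-\frac{16\eps^2}{e}\ge-6\eps^2 .
\]

\subsection*{Upper bound for general $\eps$}

Scale so that $\E\max(F,G)^p=1$. The denominator is then at least $\eps$. With $m=\E F$ and $s=1-m\ge0$, we have $T\le F+s$. Let $v=p^{-1/2}$ and $C=\{se^{-v}<F<se^v\}$, an event that is empty if $s=0$.

On $C$, $(F+s)/2\le\sqrt{Fs}\cosh(v/2)$, and $\cosh(v/2)^p\le e^{1/8}$. For $s>0$, Markov's inequality gives $P(C)\le em/s$. By the Cauchy--Schwarz inequality and $m(1-m)^{p-1}\le1/p$,
\[
\E[(T/2)^pI(C)]\le e^{5/8}(ms^{p-1})^{1/2}\le2v .
\]
Off $C$, $(F+s)/2\le\max(F,s)(1+e^{-v})/2\le\max(F,s)(1-v/4)$. This part contributes at most $2e^{-\sqrt p/4}\le3v$. Hence $\kappa_p^p\le5\cdot2^p/(\eps\sqrt p)$. Taking $p=25e/\eps^2$ yields
\[
\kappa(\eps)\le2\exp\{-\eps^2/(50e)\}\le2e^{-\eps^2/140}.
\]
This completes the proof. \qed

\section*{Appendix C - Proofs of Theorems~\ref{t:two} and \ref{t:nested}}

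\subsection*{Upper bounds}

Inequality (\ref{eq:step}) does not use $\eps$-positivity. It gives $\|\ell_j\|_\infty\le2\|\ell_{j+1}\|_\infty+\delta_j$, so $\|\ell_2\|_\infty\le\sum_{j\ge2}2^{j-2}\delta_j$. By (\ref{eq:min}) and (\ref{eq:quarter}),
\begin{equation}
\E[\ell_j\mid H_j^*]\le\delta_j/4+\max_a\E[\lambda_j(H_j,a)\mid H_j^*].
\label{eq:mean}
\end{equation}
The case $j=1$ proves the upper bound in Theorem~\ref{t:two}.

For Theorem~\ref{t:nested}(a), let $M_j=\|\E[\ell_j\mid H_j^*]\|_\infty$ and $M_{K+1}=0$. Then
\[
\E[\lambda_j(H_j,a)\mid H_j^*]=\E[\varpi_j\ell_{j+1}\mid H_j^*,A_j=a]
\le\Gamma\,\E[\ell_{j+1}\mid H_j^*,A_j=a]\le\Gamma M_{j+1},
\]
where the last step uses nesting. By (\ref{eq:mean}), $M_j\le\delta_j/4+\Gamma M_{j+1}$, and $L(d^*)\le M_1$.

\subsection*{A common framework for the lower bounds}

At each time, a patient is either \emph{active}, with one of at most three types, or \emph{out}. Everyone is active at time 1. The state out is absorbing, has blip $-1$ and is randomized 1:1. Let $V_j$ indicate being active, and take $H_j^*=(\bar V_j,\bar A_{j-1})$. These sets are nested. Patients who are out are not treated by $d^*$ and have no remaining loss. Treatment at time $K$ is randomized 1:1, and $Y$ is given by (\ref{eq:Y}).

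We specify type distributions $\nu_K,\dots,\nu_1$ and transitions with the following property. If the type at time $j$ has distribution $\nu_j$, then, given either value of $A_j$ and given that the patient stays active, the next type has distribution $\nu_{j+1}$. Starting from $\nu_1$, it follows that the type has distribution $\nu_j$ in every active stratum at time $j$.

\subsection*{Lower bound in Theorem~\ref{t:two}}

Fix $\zeta>0$. At time $K$, use a \emph{common} type with blip $\zeta$ and a \emph{rare} type with blip $\zeta-\delta_K$. Give the rare type a positive probability so small that $\gamma_K^*>0$. Write $\Lambda_j$ for the remaining loss $\ell_j$ of the rare type. Then $\Lambda_K\ge\delta_K-\zeta$.

For $j<K$, let $\theta$ be the odds of the rare type under $\nu_{j+1}$. Use three types, \emph{filler}, \emph{rare} and \emph{common}, with probabilities $\eta$, $\eta\theta$ and $1-\eta-\eta\theta$.
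\begin{itemize}
\item A filler patient is randomized 1:1. Under either treatment, the next type is drawn from $\nu_{j+1}$ conditioned on not being rare.
\item A rare patient is randomized 1:1, stays rare if treated, and moves out otherwise.
\item A common patient moves out if treated and becomes rare otherwise. The treatment probability is chosen so that being common and untreated has probability $\eta\theta/2$.
\end{itemize}
In both arms, the odds of the rare type among those who stay active are $\theta$, as required. Let the blip be $\zeta-\Lambda_{j+1}-\delta_j$ for the rare type and $\zeta-\Lambda_{j+1}$ for the others. The common type has $\gamma_j^\dagger=\zeta$, and the other values of $\gamma_j^\dagger$ do not depend on $\eta$. Thus $d_j^*=1$ for active patients when $\eta>0$ is small enough, and
\[
\Lambda_j\ge2\Lambda_{j+1}+\delta_j-\zeta .
\]
At time 1, the common type has probability as close to one as we wish, and its regret is at least $\Lambda_2-\zeta$. Letting $\zeta\to0$ proves the lower bound. \qed

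\subsection*{Proof of Theorem~\ref{t:nested}(b)}

Let $q=1/\Gamma$ and $0<\eta<(1-q)/2$. At every time, use three types, \emph{high}, \emph{low} and \emph{filler}, with distribution $\nu=(q,\,1-q-\eta,\,\eta)$. Before time $K$, a filler patient is untreated with probability $1-q$, and the other types are untreated with probability $\eta q/(1-\eta)$. The overall probability of no treatment is $\eta$. The weight $\varpi_j$ equals $(1-\eta)/q\le\Gamma$ for treated filler patients and for untreated patients of the other types. It is at most one in the remaining cases.

A treated high patient draws the next type from $\nu$, and all other treated patients move out. An untreated high or low patient becomes high. An untreated filler patient draws the next type from $\nu$ conditioned on not being high. Among the untreated, the next type is high with probability $\eta q/\eta=q$. Both arms therefore reproduce $\nu$.

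Write $\Lambda_j$ for the remaining loss of the high type and $m_j$ for the mean of $\ell_j$ under $\nu$. At time $K$, let the blip be $(1-q)\delta/2$ for the high type and $(1-q)\delta/2-\delta$ for the others. Its mean is negative, so $\Lambda_K=(1-q)\delta/2$ and $m_K=q\Lambda_K$.

Suppose that $\Lambda_{j+1}\ge m_{j+1}>0$. Give all three types the blip $-s_j$, where
\[
s_j=(1-2\eta)\Lambda_{j+1}-qm_{j+1}>0 .
\]
Under $\nu$, the mean of $\lambda_j(\cdot,0)$ is at least $(1-\eta)\Lambda_{j+1}$, and the mean of $\lambda_j(\cdot,1)$ is $qm_{j+1}$. Hence $\gamma_j^*\ge\eta\Lambda_{j+1}>0$, and active patients are treated. It follows that $\Lambda_j=s_j+m_{j+1}$ and $m_j=s_j+qm_{j+1}$. In particular $\Lambda_j\ge m_j>0$, and
\[
\begin{pmatrix}\Lambda_j\\ m_j\end{pmatrix}
=\begin{pmatrix}1-2\eta&1-q\\ 1-2\eta&0\end{pmatrix}
\begin{pmatrix}\Lambda_{j+1}\\ m_{j+1}\end{pmatrix}.
\]
As $\eta\to0$, the largest eigenvalue of this matrix tends to the positive root of $z^2=z+1-q$, which is $r(\Gamma)$. Fix $\eta$ so that it exceeds $\rho$. The corresponding eigenvector is positive, and $(\Lambda_K,m_K)/\delta$ dominates a positive multiple of it. Therefore $L(d^*)=m_1\ge c\rho^K\delta$, with $c>0$ independent of $K$ and $\delta$. \qed

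\end{document}
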